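# Approximate Inference Does Not Suffice for Statistical Distance Estimation Across Different Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

The statistical distance between two Bayes nets on the same directed acyclic graph (DAG) can be estimated to relative error using approximate probabilistic inference. We show that this fails for different DAGs, unless NP = RP. We construct Bayes nets on which every inference query has a deterministic approximation scheme, but whose distance is NP-hard to approximate within a nearly exponential factor. The two nets differ only in the names of two nodes.

We then locate the boundary. If the DAGs have *discrepancy* $w$, approximate inference on one of the nets gives an estimate in time $2^w\cdot\mathrm{poly}$ for Boolean variables. The base $2$ is optimal under the randomized Strong Exponential Time Hypothesis.

The separation extends to Ising models. Finally, two stronger oracles do suffice: approximate inference with one modular counter, for all fully observed graphical models, and exact inference, for Bayes nets with probabilities of fixed precision.

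## 1 Introduction

A probabilistic model is usually called tractable when inference on it is feasible, at least approximately. One would hope that any two tractable models can also be compared efficiently. This paper shows that they cannot, and determines how much structure they must share.

**Statistical Distance.** For distributions $P,Q$ on a finite set, the statistical (total variation) distance is

$$d_{\mathrm{TV}}(P,Q):=\frac12\sum_x|P(x)-Q(x)|=\mathop{\mathbf E}_{x\sim P}\Big[\big(1-Q(x)/P(x)\big)_+\Big].$$

For Bayes nets, sampling gives additive estimates (Bhattacharyya et al., 2020). Relative estimates are harder, because the distance can be exponentially small. They are available for product distributions (Feng et al., 2023), Bayes nets on a common DAG of small treewidth (Bhattacharyya et al., 2024), and several spin systems on a common graph (Feng et al., 2025; Li & Yang, 2026). More recent algorithms handle latent-tree Ising models on a common tree (Fu, 2026) and probabilistic circuits with a common v-tree (Bhattacharyya et al., 2026).

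The problem is NP-hard for general Bayes nets and Ising models (Bhattacharyya et al., 2023; 2025), but those proofs use models on which inference is hard too. The closest result to ours is due to Feng et al. (2025). They show that the distance between *marginals* of two tractable hardcore models is #P-hard to approximate. That result relies on hidden variables, whereas every variable in our models is observed.

**Probabilistic Inference.** An inference query asks for $\Pr[X_1\in S_1,\dots,X_n\in S_n]$. More generally, a query with *soft evidence* asks for $\mathbf E[\prod_i\lambda_i(X_i)]$, where the functions $\lambda_i$ take nonnegative rational values. Even approximate inference is NP-hard in general (Cooper, 1990; Dagum & Luby, 1993), but it is feasible for many models on which exact inference is not.

**The Remaining Gap and Our Contribution.** The paper *Approximate Inference Suffices for Statistical Distance Estimation*, cited below as [AIS], asks whether the two tasks can be approximately reduced to each other. For two nets on the same DAG, it reduces distance estimation to approximate inference on an auxiliary net. Its motivation is the principle that distance can be estimated wherever inference can be approximated. Our main theorem shows that this principle fails without the common DAG. Throughout, $N$ is the bit length of the input models.

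**Theorem 1.** *For every $\gamma\in(0,1)$ there is a class $\mathcal C$ of Boolean Bayes nets, with in-degree at most $5$ and all table entries in $\{0,\frac12,1\}$, such that:*

*(a) Inference on $\mathcal C$ has an FPTAS, even with arbitrary soft evidence. Moreover, relative error $2^{-N^{1-\gamma}}$ is attainable in deterministic polynomial time.*

*(b) Approximating $d_{\mathrm{TV}}(P,Q)$ within a factor $2^{N^{1-\gamma}}$ is NP-hard for $P,Q\in\mathcal C$, even when $Q$ is $P$ with the names of two nodes exchanged.*

Hence, unless NP = RP, no efficient algorithm estimates the distance using approximate inference on $P$ and $Q$.

To measure how much two DAGs differ, call a node *changed* if its two parent sets differ. For each strongly connected component of the union of the DAGs, count the changed nodes in it together with their parents in either DAG. The *discrepancy* $w$ is the largest of these counts.

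**Theorem 2.** *(a) For Bayes nets $P,Q$ over the alphabet $[\ell]$, one can approximate $d_{\mathrm{TV}}(P,Q)$ within a factor $1+\varepsilon$, with probability $1-\delta$, in time $\ell^{w}\,\mathrm{poly}(N,1/\varepsilon,\log(1/\delta))$. The algorithm makes approximate inference queries to $P$ only.*

*(b) Let $\ell=2$ and allow approximate inference queries to both nets. Under randomized SETH, no factor-$2$ approximation runs in time $2^{(1-\gamma)w}\,\mathrm{poly}(N)$, for any $\gamma\in(0,1)$. Under randomized ETH, there is no FPRAS for discrepancy at most $w(N)$, for any polynomial-time computable $w(N)=\omega(\log N)$.*

Thus approximate inference suffices up to logarithmic discrepancy, and no further. Part (a) also covers all pairs with a common topological order, since then $\ell^w\le N^2$. It implies that the converse reduction, from inference to distance, cannot preserve the DAG (Corollary 12).

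For undirected models, the separation holds even on a common graph.

**Theorem 3.** *For every $\gamma\in(0,1)$, approximating $d_{\mathrm{TV}}(P,Q)$ within a factor $2^{N^{1-\gamma}}$ is NP-hard for models that differ only by a uniform external field, in each of the following:*

*(a) a class of Boolean factor graphs of arity at most $4$ whose partition function has an FPTAS under arbitrary soft evidence;*

*(b) a class of Ising models whose partition function has an FPTAS under every partial assignment.*

Feng et al. (2025) ask whether sampling and approximate counting oracles suffice for spin systems. They prove that these suffice for Ising models with a lower bound on the marginals. By Theorem 3, some such hypothesis is necessary, even if the oracles allow arbitrary conditioning.

**Oracles That Do Suffice.** A *counter query* is an approximate inference query with one extra piece of evidence. This evidence restricts a sum of factor-local integers modulo a number that is linear in the number of factors (Section 4.2).

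**Theorem 4.** *(a) Given counter queries to $P$ and $Q$, there is an FPRAS for $d_{\mathrm{TV}}(P,Q)$ for any two Bayes nets or factor graphs. On a common factor graph of bounded degree, a counter query reduces to ordinary approximate inference on that graph over a polynomial-size alphabet.*

*(b) Fix a finite set of rationals. Given exact inference queries to $P$, there is an FPRAS for $d_{\mathrm{TV}}(P,Q)$ for Bayes nets on arbitrary DAGs whose table entries lie in this set.*

Part (a) gives an undirected counterpart of the structure-preserving reduction of [AIS]. Part (b) applies to the nets of Theorem 1. On those nets, exact inference suffices but inference to $N^{1-\gamma}$ significant bits does not.

### 1.1 PAPER ORGANIZATION

Section 2 collects definitions and reviews the earlier reductions. Section 3 proves Theorems 1, 2(b) and 3. Section 4 proves Theorems 2(a) and 4. Section 5 lists what remains open.

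## 2 PRELIMINARIES

**Definition 5** (Approximation schemes). A number approximates $v\ge0$ *within a factor* $c$ if it lies in $[v/c,cv]$. An *FPRAS* achieves factor $1+\varepsilon$ with probability $1-\delta$ in time polynomial in the input length, $1/\varepsilon$ and $\log(1/\delta)$. An *FPTAS* is a deterministic FPRAS.

We assume $\varepsilon\le1$. An approximate query of accuracy $\eta$ is answered within a factor $1+\eta$. A reduction may use $1/\eta\le\mathrm{poly}(N,1/\varepsilon)$.

**Lemma 6** (Hoeffding's inequality). *The average of $m$ independent variables in $[-1,1]$ deviates from its mean by more than $t$ with probability at most $2e^{-mt^2/2}$.*

The next lemma is a standard consequence of Baker's theory of linear forms in logarithms. It is used only for Theorem 4(b).

**Lemma 7** (Baker & Wüstholz, 1993). *For distinct primes $\pi_1,\dots,\pi_k$ there is a constant $c$ such that $|\pi_1^{e_1}\cdots\pi_k^{e_k}-1|\ge(2+\max_h|e_h|)^{-c}$ for every nonzero $e\in\mathbb Z^k$.*

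We use the randomized versions of two hypotheses (Impagliazzo & Paturi, 2001). ETH implies that 3-SAT on $n$ variables cannot be solved in time $2^{o(n)}$. SETH says that for every $\beta>0$ there is a $k$ such that $k$-SAT cannot be solved in time $O(2^{(1-\beta)n})$.

### 2.1 BAYES NETS AND FACTOR GRAPHS

A *Bayes net* over $[\ell]$ consists of a DAG on $[n]$ and an explicit rational conditional probability table for each node. It defines $P(x)=\prod_iP_i(x_i\mid x_{\Pi_P(i)})$, where $\Pi_P(i)$ is the parent set of $i$.

A *factor graph* consists of explicit nonnegative rational tables $p_j$ on nonempty scopes $F_j\subseteq[n]$. It defines the weight $W_P(x)=\prod_jp_j(x_{F_j})$, the partition function $Z_P=\sum_xW_P(x)>0$, and the distribution $P=W_P/Z_P$. Its graph is the bipartite incidence graph of variables and factors. Queries to a factor graph return unnormalized weights. An *Ising model* has Boolean variables and positive factors of arity at most two.

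### 2.2 PRIOR WORK ON STATISTICAL DISTANCE ESTIMATION

Extending Feng et al. (2023), Bhattacharyya et al. (2024) use importance sampling from the measure $P(x)-\prod_i\min(P_i,Q_i)$, where the tables are evaluated at $x$. This measure dominates $(P-Q)_+$, and its total mass is at most $2n\,d_{\mathrm{TV}}(P,Q)$. [AIS] expresses it through a union of $n$ events in an auxiliary net. A union can be estimated without subtraction (Karp et al., 1989), so approximate queries are enough.

**Why a Common DAG Was Necessary.** The bound on the total mass holds because $P_i$ and $Q_i$ describe the conditional law of the same variable given the same parents. With different DAGs, individual tables can differ greatly while their products agree. Whether they agree at $x$ can depend on a global property of $x$, such as its Hamming weight. Our construction exploits the fact that evidence on individual variables cannot isolate such a property.

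## 3 FROM SATISFIABILITY TO STATISTICAL DISTANCE

Let $\varphi$ be a CNF formula with $\mu\ge1$ clauses of width at most $k$. In this section $n=2m+2\ge4$ is its number of variables. Call $\varphi$ *good* if it has a satisfying assignment of Hamming weight $m$.

Deciding goodness is NP-hard already for $k=2$. Indeed, the clauses $\neg x_i\vee\neg x_j$ encode Independent Set with target size $m$. To reach $n=2m+2$, either add variables forced to $0$, or add free variables and raise $m$ by their number.

The construction has three components:

1. **An energy function** that encodes $\varphi$ at Hamming weight $m$. Under any evidence, its weight concentrates on polynomially many points that are easy to find.
2. **A chain of coin flips** that realizes this energy in a Bayes net.
3. **An exchange of two nodes** that leaves the dominant Hamming weight $m+1$ unaffected, so that the distance exposes weight $m$.

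### 3.1 THE ENERGY FUNCTION

Fix an integer $L\ge10n$, and put $K=3\mu L$ and $M=4Kn^6$. For $x\in\{0,1\}^n$, let

$$s=s(x):=|x|-m,\qquad t=t(x):=\sum_{i=1}^n i\,x_i,$$

and let $U(x)$ be the number of clauses that $x$ violates. Define

$$V(s):=(s^2-1)^2-2s,\qquad H_0:=M\,V(s)-Ks^2t^2,\qquad H:=H_0+L\,U.$$

We have $V(1)=-2$, $V(0)=1$, $V(-1)=2$, and $V(s)\ge2$ at all other integers. Since $0\le Ks^2t^2\le M/4$,

$$H\le-M\ \text{ if }s=1,\qquad H=M+LU\ \text{ if }s=0,\qquad H\ge\tfrac74M\ \text{ otherwise.}\tag{1}$$

A *cell* is a nonempty set of all points with a given value of $(s,t)$. There are $O(n^3)$ cells, and $H_0$ is constant on each.

### 3.2 THE TWO BAYES NETS

Fix a constant $d\ge1$. We list factors $f_1,\dots,f_T$, which are functions of $x$ and one further bit $y$, in three stages.

**Stage 1.** Put $x_0=1$ and write

$$H_0=M(s-1)(s-1)(s+1)(s+1)-2M\cdot s\cdot1\cdot1\cdot1-K\cdot s\cdot s\cdot t\cdot t.$$

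Each summand is an integer times a product of four linear forms in $x_0,\dots,x_n$, with integer coefficients in $[-n,n]$. Expand the summands one after another. Within each, list the terms $e\,\chi$, where $e\in\mathbb Z$ and $\chi=x_{i_1}x_{i_2}x_{i_3}x_{i_4}$, in lexicographic order of $(i_1,i_2,i_3,i_4)$.

A term contributes $e$ copies of the factor $2^{-\chi}$ if $e>0$, and $|e|$ copies of $2^{\chi-1}$ if $e<0$. Let $T_1$ be the number of these factors. Their product is $2^{-C-H_0(x)}$ for an explicit integer $C$.

**Stage 2.** Each clause contributes $L$ copies of the factor that is $\frac12$ when the clause is violated and $1$ otherwise.

**Stage 3.** Partition $[n]$ into $\lceil n/d\rceil$ blocks of size at most $d$. Block $I$ contributes the factor $2^{-|\{i\in I\,:\,x_i=y\}|}$.

The net $P_\varphi$ has independent uniform roots $X_1,\dots,X_n,Y$, a chain $A_1,\dots,A_T$, and a final node $Y'$. With $A_0\equiv1$, its tables are

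$$\Pr[A_j=1\mid A_{j-1},X,Y]=A_{j-1}\,f_j(X,Y),\qquad Y'=Y\oplus A_T.$$

The parents of $A_j$ are $A_{j-1}$ (if $j>1$) and the variables that $f_j$ reads. The net $Q_\varphi$ is $P_\varphi$ with the names $Y$ and $Y'$ exchanged. For fixed $k$ and $d$, the nets have size $N\le L\log L\cdot\mathrm{poly}(n)$.

### 3.3 APPROXIMATE INFERENCE

The chain always has the form $1^j0^{T-j}$. Evidence can therefore activate only a prefix of the list of factors. In particular, it cannot activate the clauses without activating all of $H_0$.

Algorithm 1 uses this fact. We set $f_{T+1}=0$ and write $\lambda(x)=\prod_{i=1}^n\lambda_{X_i}(x_i)$.

---

**Algorithm 1** Inference on $P_\varphi$.

**Require:** The net $P_\varphi$ and soft evidence $\lambda$.
**Ensure:** The value of the query, within a factor $1+2^{-L}$.

1. $v\leftarrow0$
2. **for** $y\in\{0,1\}$, $j\in\{0,\dots,T\}$, and each assignment $\xi$ to the $X$-variables read by $f_{j+1}$ **do**
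3. &emsp; $\lambda'\leftarrow\lambda$, with all values inconsistent with $\xi$ given weight $0$
4. &emsp; **if** $j\le T_1$ **then** $S\leftarrow\sum_x\lambda'(x)\,(f_1\cdots f_j)(x,y)$
5. &emsp; **else** let $R$ contain one maximizer of $\lambda'$ from each cell, and $S\leftarrow\sum_{x\in R}\lambda'(x)\,(f_1\cdots f_j)(x,y)$
6. &emsp; $c\leftarrow$ the evidence weight of the values of $Y,Y',A_1,\dots,A_T$ determined by $(y,j)$
7. &emsp; $v\leftarrow v+2^{-n-1}\,c\,(1-f_{j+1}(\xi,y))\,S$
8. **return** $v$

---

The only parameter the algorithm needs is $K$. It can recover $K$ from the net by comparing the tables with Stage 1 for each candidate value up to $N$.

### 3.4 CORRECTNESS ANALYSIS

**Theorem 8** (Main Result). *Algorithm 1 runs in polynomial time and is correct within a factor $1+2^{-L}$. Inference on $P_\varphi$ and $Q_\varphi$ has an FPTAS. Moreover, with $\tau=2^{-n-1-C-M}$,*

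$$d_{\mathrm{TV}}(P_\varphi,Q_\varphi)\ge2^{-n}\tau\ \text{ if $\varphi$ is good},\qquad d_{\mathrm{TV}}(P_\varphi,Q_\varphi)\le2^{n-L}\tau\ \text{ otherwise.}$$

*Proof.* If Line 5 summed over all $x$, Algorithm 1 would be exact. Lemma 9 below implements Lines 4 and 5 in polynomial time. For $j>T_1$ we have $f_1\cdots f_j=2^{-C-H_0}F$ with $2^{-\mu L-n}\le F\le1$. Lemma 10 below then shows that Line 5 loses at most a factor $1+2^{-L}$. All contributions are nonnegative, so the same bound holds for their sum.

For accuracy $\eta\ge2^{-n}$, this is enough. For smaller $\eta$, sum over all $x$ in time $2^n\,\mathrm{poly}\le\mathrm{poly}/\eta$. This gives an FPTAS, and renaming the two nodes gives one for $Q_\varphi$.

We turn to the distance. If $A_T=0$, then $Y=Y'$ in both nets, and the exchange has no effect. If $A_T=1$, the whole chain equals $1$ and $Y'=1-Y$. The configuration of this kind with $X=x$ and $Y=y$ has $P_\varphi$-probability

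$$2^{-n-1-C-H(x)}\,2^{-|\{i\,:\,x_i=y\}|}.$$

Its $Q_\varphi$-probability is the same expression with $1-y$ in place of $y$. Hence

$$d_{\mathrm{TV}}(P_\varphi,Q_\varphi)=\tau\sum_x2^{M-H(x)}\,\big|2^{-|x|}-2^{-(n-|x|)}\big|.\tag{2}$$

The last factor is at most $1$. It vanishes when $s=1$, because then $|x|=n/2$. When $s=0$, it equals $\frac34\,2^{-m}\ge2^{-n}$.

If $\varphi$ is good, (1) shows that a witness contributes at least $2^{-n}$ to the sum in (2). Otherwise, (1) gives $H(x)\ge M+L$ whenever $s\ne1$, so the sum is at most $2^{n-L}$. $\square$

We now prove the two lemmas.

**Lemma 9.** *Lines 4 and 5 of Algorithm 1 can be implemented in polynomial time.*

*Proof.* A constant number of linear forms with integer coefficients in $[-n,n]$ take polynomially many joint values. Dynamic programming over the coordinates finds, for each joint value, both the total $\lambda'$-weight and a maximizer of $\lambda'$. With the forms $s$ and $t$, this implements Line 5.

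For Line 4, suppose $f_j$ belongs to the term $(i_1,i_2,i_3,i_4)$ of a summand $c\,\alpha_1\alpha_2\alpha_3\alpha_4$. Let $\alpha_r^{<}$ be the part of the form $\alpha_r$ with indices below $i_r$, and let $\alpha_r^{=}$ be its term of index $i_r$. The earlier terms of this summand add up to

$$c\,\big(\alpha_1^<\alpha_2\alpha_3\alpha_4+\alpha_1^=\alpha_2^<\alpha_3\alpha_4+\alpha_1^=\alpha_2^=\alpha_3^<\alpha_4+\alpha_1^=\alpha_2^=\alpha_3^=\alpha_4^<\big).$$

Earlier summands depend only on $(s,t)$. The factors of the current term depend only on $x_{i_1},\dots,x_{i_4}$. So $f_1\cdots f_j$ is an explicit function of ten forms: $s$, $t$, the four $\alpha_r^<$, and the four $x_{i_r}$. The same dynamic program computes $S$ exactly. $\square$

The next lemma is the key step. It holds for all evidence, however extreme.

**Lemma 10.** *Let $\lambda(x)=\prod_i\lambda_i(x_i)$ with $\lambda_i\ge0$, and put $\omega=\lambda\,2^{-H_0}$. Let $R$ contain one maximizer of $\lambda$ from each cell. For every $F:\{0,1\}^n\to[2^{-\mu L-n},1]$,*

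$$\sum_{x\notin R}\omega(x)F(x)\le2^{-L}\sum_{x\in R}\omega(x)F(x).$$

*Proof.* Since $H_0$ is constant on cells, $\omega^*:=\max\omega$ is attained in $R$. Take $x\notin R$, and let $x'\in R$ lie in the same cell $(s,t)$. The two points are distinct and have equal Hamming weight. So there are indices $i,j$ with $x_i=x'_j=1$ and $x_j=x'_i=0$.

Exchanging any set of coordinates between $x$ and $x'$ produces points $u,u'$ with $\lambda(u)\lambda(u')=\lambda(x)\lambda(x')$. We choose the set according to $s$.

- If $s\ne0$, exchange coordinates $i$ and $j$. The new points lie in the cells $(s,t\pm(j-i))$, so
$$H_0(u)+H_0(u')-2H_0(x)=-2Ks^2(j-i)^2\le-2K.$$
- If $s=0$, exchange only coordinate $i$. The new points have $s=-1$ and $s=1$, so
$$H_0(u)+H_0(u')-2H_0(x)\le M\big(V(-1)+V(1)-2V(0)\big)=-2M\le-2K.$$

In both cases,

$$(\omega^*)^2\ge\omega(u)\,\omega(u')\ge2^{2K}\omega(x)\,\omega(x')\ge2^{2K}\omega(x)^2.$$

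The sum over $x\notin R$ is therefore at most $2^{n-K}\omega^*$. The sum over $R$ is at least $2^{-\mu L-n}\omega^*$. The lemma follows because $2n+\mu L-K\le-L$. $\square$

*Proof of Theorem 1.* Take $k=2$ and $d=1$. Every factor reads at most four bits and takes values in $\{\frac12,1\}$. So the in-degree is at most $5$, and the entries lie in $\{0,\frac12,1\}$.

Let $L$ be a polynomial in $n$ large enough that $L/3\ge N^{1-\gamma}$, and let $\mathcal C$ consist of all the nets $P_\varphi$ and $Q_\varphi$. Theorem 8 gives (a). Its two bounds on the distance are explicit and differ by a factor $2^{L-2n}>2^{2L/3}$. An approximation within a factor $2^{L/3}$ therefore decides whether $\varphi$ is good. $\square$

*Proof of Theorem 2(b).* The changed nodes are $Y$, $Y'$ and the chain nodes of Stage 3. Their only other parents are the $X_i$ and one more chain node. Hence $w\le n+\lceil n/d\rceil+3$.

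Given a $k$-CNF on an even number $n$ of variables, negate a uniformly random set of variables. If the formula is satisfiable, the result is good with probability at least $\binom nm2^{-n}=\Omega(n^{-1/2})$. Otherwise it is never good. Build the nets with $L=10n$, so that $N=\mathrm{poly}(n)$. By Theorem 8, each inference query can be answered in polynomial time, and a factor-$2$ approximation of the distance decides goodness. Polynomially many repetitions then decide satisfiability.

Take $d=\lceil2/\gamma\rceil$. An algorithm with running time $2^{(1-\gamma)w}\,\mathrm{poly}(N)$ would solve $k$-SAT in time $2^{(1-\gamma/2)n}\,\mathrm{poly}(n)$ for every $k$. This contradicts SETH.

For the second claim, take $k=3$ and $d=1$. Add identical isolated nodes to both nets until $w(N)\ge2n+3$. Since $w(N)=\omega(\log N)$, this happens with $N=2^{o(n)}$. An FPRAS would then contradict ETH. $\square$

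### 3.5 UNDIRECTED MODELS

*Proof of Theorem 3.* Take $k=2$, so that $U$ is a polynomial of degree at most two. In both parts we set $W_Q=2^{1-s}\,W_P$, which is a change of uniform external field.

For (a), let $W_P=2^{M-H}$. Since $H$ has degree four, this is a factor graph of arity at most four. Lemmas 9 and 10, with $F=2^{-LU}$, answer every soft-evidence query to $P$ or $Q$ within a factor $1+2^{-L}$.

For (b), let $W_P=2^{-H'}$, where

$$H':=2nM\,s(s-1)+s\,(Kt-M)+LU.$$

This polynomial is quadratic, so $P$ and $Q$ are Ising models. Since $|s(Kt-M)|\le nM$,

$$H'\le-M/2\ \text{ if }s=1,\qquad H'=LU\ \text{ if }s=0,\qquad H'\ge3nM\ \text{ otherwise.}\tag{3}$$

We show that the subcube given by any partial assignment has an explicit dominant point $x^*$.

- If the subcube meets $\{s=1\}$, let $x^*$ be its point with $s=1$ and least $t$. It is unique, as it uses the free coordinates of lowest index. Other points with $s=1$ have energy higher by at least $K-\mu L$. The remaining points have energy higher by at least $M/2$.
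- Otherwise, let $x^*$ be its unique point with $s$ closest to $1$. At every other point, $s(s-1)$ is larger by at least $2$. The energy is then higher by at least $4nM-2nM-\mu L$.

In both cases the gap is at least $2L\ge L+2n$. Passing to $W_Q$ changes the gap by at most $n$. So in either model, the weight of $x^*$ approximates the weight of the subcube within a factor $1+2^{-L}$. As in Theorem 8, enumeration for smaller errors gives an FPTAS in both parts.

It remains to compute the distance. Let $Z_0$ and $Z_1$ be the $W_P$-weights of $\{s=0\}$ and $\{s=1\}$. Their $W_Q$-weights are $2Z_0$ and $Z_1$. By (1) and (3), in both parts

$$Z_0=\sum_{x:\,s=0}2^{-LU(x)}\le2^n,\qquad Z_1\ge2^{M/2}.$$

All other points together weigh at most $2^{2n-M/2}\le2^{-L}$ in either model. So $Z_P,Z_Q\in[Z_1,1.1Z_1]$, and the FPTAS determines $Z_1$ within a factor $1.2$.

If $\varphi$ is good, then $Z_0\ge1$ and

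$$d_{\mathrm{TV}}(P,Q)\ge Q(s=0)-P(s=0)\ge0.8/Z_1.$$

Otherwise $Z_0\le2^{n-L}$. Since $P$ and $Q$ have the same law conditioned on $s=1$,

$$d_{\mathrm{TV}}(P,Q)\le P(s\ne1)+Q(s\ne1)\le2^{n+2-L}/Z_1.$$

The input length is $L\cdot\mathrm{poly}(n)$, so we conclude as in Theorem 1. $\square$

## 4 FROM STATISTICAL DISTANCE TO PROBABILISTIC INFERENCE

Our three algorithms share one subroutine. It combines the estimator of Karp et al. (1989) with the sequential sampler of Jerrum et al. (1986), as in [AIS]. What changes is the choice of the dominating function $g$.

Let $\omega\ge0$ be a weight function on $[\ell]^n$. Let $g=\sum_{r=1}^{R}c_r\mathbf 1_{E_r}$ with all $c_r>0$, and put $G=\sum_x\omega(x)g(x)$.

---

**Algorithm 2** Importance sampling.

**Require:** Polynomial-time computable $f,g$ with $|f|\le g$ wherever $\omega>0$; an approximate oracle for $\omega(E_r\cap\{x_1=b_1,\dots,x_i=b_i\})$; parameters $\eta,\delta\in(0,1)$.
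**Ensure:** An estimate of $\sum_x\omega(x)f(x)$.

1. Use accuracy $\eta_0=\eta/(100n)$ in all queries
2. Obtain dyadic estimates $\widetilde G_r$ of $c_r\,\omega(E_r)$, and set $\widetilde G\leftarrow\sum_r\widetilde G_r$
3. **if** $\widetilde G=0$ **then return** $0$
4. **repeat** $\lceil32\eta^{-2}\ln(2/\delta)\rceil$ times
5. &emsp; Draw $r$ with probability $\widetilde G_r/\widetilde G$
6. &emsp; Draw $x\in E_r$ symbol by symbol, in proportion to the estimated weights of the extensions
7. &emsp; Record $f(x)/g(x)$
8. **return** $\widetilde G$ times the average of the recorded values

---

**Lemma 11.** *Algorithm 2 has additive error at most $\eta G$ with probability $1-\delta$. It runs in time $R\cdot\mathrm{poly}(N,1/\eta,\log(1/\delta))$.*

*Proof.* With exact answers, $x$ would be drawn with probability $\omega(x)g(x)/G$. Each of the $n+1$ random choices is distorted by at most a factor $(1+\eta_0)^2$, and $\widetilde G$ by at most $1+\eta_0$. The bias is therefore at most $((1+\eta_0)^{2n+3}-1)\,G\le\eta G/4$. By Lemma 6, the sampling error is at most $\eta\widetilde G/4\le\eta G/2$ with probability $1-\delta$. $\square$

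A randomized oracle is handled by taking medians. For the rest of this section, write $\Delta=d_{\mathrm{TV}}(P,Q)$.

### 4.1 SMALL DISCREPANCY

For a common DAG, it is standard to localize the distance to nodes and their parents (see Daskalakis & Pan, 2017). We do this for the unchanged nodes, and treat the changed nodes of each component as one unit.

*Proof of Theorem 2(a).* Let $\psi(a)=1-e^{-|\ln a|}$ for $a>0$, and $\psi(0)=1$. For all $a,b\ge0$,

$$(1-a)_+\le\psi(a)\le|1-a|,\qquad\psi(ab)\le\psi(a)+\psi(b),\qquad\psi(b)\le\psi(a)+\psi(ab).\tag{4}$$

We work on the support of $P$. Let $r_i(x)$ be the entry that $x$ selects in $Q_i$ divided by the entry it selects in $P_i$, and let $r_S=\prod_{i\in S}r_i$. Let $\rho_S(x)=Q(x_S)/P(x_S)$ be the ratio of the marginals on $S$. Marginalizing does not increase distance, so $\mathbf E_P\,\psi(\rho_S)\le2\Delta$.

If $i$ is unchanged with parent set $\Pi$, then $\rho_{\Pi\cup\{i\}}=\rho_\Pi\,r_i$. By (4), $\mathbf E_P\,\psi(r_i)\le4\Delta$.

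Next, order the strongly connected components of the union graph topologically. Let $B$ be a component and $S$ the union of the earlier ones. Both $S$ and $S\cup B$ are closed under taking parents in both DAGs. Hence $\rho_{S\cup B}=\rho_S\,r_B$, and $\mathbf E_P\,\psi(r_B)\le4\Delta$. If the set $C_B$ of changed nodes in $B$ is nonempty, (4) gives

$$\mathbf E_P\,\psi(r_{C_B})\le\mathbf E_P\,\psi(r_B)+\sum_{i\in B\setminus C_B}\mathbf E_P\,\psi(r_i)\le4|B|\Delta.$$

Now define

$$f=(1-Q/P)_+,\qquad g=\sum_{i\text{ unchanged}}\psi(r_i)+\sum_B\psi(r_{C_B}).$$

Then $\mathbf E_Pf=\Delta$ and $\mathbf E_P\,g\le8n\Delta$, and (4) gives $f\le\psi(r_{[n]})\le g$.

Each summand of $g$ depends on the variables of one table or on at most $w$ variables. So $g$ is a positive combination of at most $N+n\ell^w$ indicators of partial assignments. Apply Lemma 11 with $\omega=P$ and $\eta=\varepsilon/(16n)$. The additive error is at most $\varepsilon\Delta/2$, which gives a factor $1+\varepsilon$. $\square$

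**Corollary 12.** *Consider DAGs in which every parent is a root. The distance between two nets on a common such DAG has an FPRAS, while approximate inference on these nets is NP-hard.*

*Proof.* List the roots first. Each query in the preceding proof fixes a prefix of the variables, together with one node and its parents. This set is closed under taking parents, so the answer is a product of table entries, or zero if the assignments conflict. No oracle is needed.

For hardness, we follow Cooper (1990). Take uniform roots and one child that evaluates each clause of a 3-CNF. The event that all children equal $1$ has positive probability exactly when the formula is satisfiable. $\square$

### 4.2 ONE MODULAR COUNTER

After adding constant factors, write $W_P=\prod_{j=1}^Jp_j(x_{F_j})$ and $W_Q=\prod_{j=1}^Jq_j(x_{F_j})$ with the same scopes. A *counter query* is an approximate inference query with the extra condition

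$$\sum_{j=1}^Ja_j(x_{F_j})\bmod12J\ \in\ A,$$

for given integer tables $a_j$ and a given set $A\subseteq\mathbb Z_{12J}$.

*Proof of Theorem 4(a).* Let $\eta=\varepsilon/200$.

**Step 1: Cancel the normalization.** Draw $y$ symbol by symbol, from a distribution within a factor $1.1$ of $P$. Multiply $p_1$ by $W_Q(y)/W_P(y)$, and let $W'$ be the resulting product. We keep $W_P$ for the original weight. Put $\nu=W_Q-W'$, $\bar\nu=\sum_x\nu(x)$ and $\rho=Q(y)/P(y)$. Then $\nu=Z_Q(Q-\rho P)$, so

$$\|\nu-\bar\nu P\|_1=2Z_Q\Delta.\tag{5}$$

Also $\|\nu\|_1\le Z_Q(2\Delta+|1-\rho|)$, and $\mathbf E|1-\rho|\le2.2\Delta$. By Markov's inequality, with probability at least $0.9$,

$$\|\nu\|_1\le24Z_Q\Delta.\tag{6}$$

**Step 2: Dominate $|\nu|$.** Let $D_j$ be the event $p_jq_j=0$, with the rescaled $p_1$. Define $\theta_j=\log_2(q_j/p_j)$ outside $D_j$ and $\theta_j=0$ on $D_j$, and let $\theta=\sum_j\theta_j$. The number $2^{\theta(x)}$ is a rational of polynomial bit length. So there is an explicit $B=\mathrm{poly}(N)$, $B\ge1$, such that $\theta(x)=0$ or $2^{-B}\le|\theta(x)|\le B$.

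For each integer $b$ with $|b|\le B+8J$, compute integer tables $a_{j,b}$ within $1$ of $2^b\theta_j$. Let $E_b$ be the event that $\sum_ja_{j,b}$ is at distance more than $2J$ from $12J\mathbb Z$. This sum is within $J$ of $2^b\theta$. Therefore:

- $E_b$ fails whenever $2^b|\theta|\le J$;
- $E_b$ holds whenever $4J\le2^b|\theta|<8J$, and such a $b$ is in range if $\theta\ne0$.

Put $\kappa=8J\sum_b2^{-b}\mathbf 1_{E_b}$. The second fact gives $\kappa\ge|\theta|$. The first fact and a geometric sum give $\kappa\le16|\theta|$.

Let $\omega=W_Q+W'$ and $g=\kappa+\sum_j\mathbf 1_{D_j}$. We claim that

$$|\nu|\le\omega g\le(48B+J)\,|\nu|.\tag{7}$$

If some $D_j$ holds, then one of the two weights vanishes, so $|\nu|=\omega$ and $1\le g\le16B+J$. Otherwise $g=\kappa$, and $|\nu|/\omega=\tanh(|\theta|\ln2/2)$ lies between $\frac13\min(1,|\theta|)$ and $|\theta|$. Since $|\theta|\le B\min(1,|\theta|)$, the claim follows.

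Each $E_b$ is a counter event, and each $D_j$ is a disjoint union of cells of one table. By (7) and Lemma 11, we can estimate $\sum_xh(x)$ within $\eta\|\nu\|_1$ for any polynomial-time computable $h$ with $|h|\le|\nu|$.

**Step 3: Estimate (5).** Taking $h=\nu$ gives an estimate $\tilde\nu$ of $\bar\nu$. Obtain estimates $\widetilde Z_P,\widetilde Z_Q$ of accuracy $\eta$, and set $\alpha=\tilde\nu/\widetilde Z_P$. Then

$$|\alpha Z_P-\tilde\nu|\le2\eta\|\nu\|_1,\qquad|\alpha Z_P-\bar\nu|\le3\eta\|\nu\|_1.$$

Next take $h=|\nu-\alpha W_P|-|\alpha|W_P$, which satisfies $|h|\le|\nu|$. Let $\tilde h$ be the estimate of its sum. Since $\sum_xh(x)+|\alpha|Z_P=\|\nu-\alpha Z_PP\|_1$, the number $\tilde h+|\tilde\nu|$ is within $6\eta\|\nu\|_1$ of (5). By (6), its relative error is at most $72\eta$.

Thus $(\tilde h+|\tilde\nu|)/(2\widetilde Z_Q)$ approximates $\Delta$ within a factor $1+\varepsilon$ with probability at least $0.8$. The median of $O(\log(1/\delta))$ runs has the required confidence.

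**Preserving the graph.** Suppose the common factor graph is connected, and root a spanning tree at a variable. Give each tree edge a label in $\mathbb Z_{12J}$, stored at its variable endpoint. Impose the following conditions:

- At factor $j$, the label toward the root equals $a_j$ plus the labels of its child edges. This condition is multiplied into the factor.
- At a non-root variable, the label toward the root equals the sum of the labels of its child edges. At the root, this sum lies in $A$. These conditions are ordinary evidence.

An assignment $x$ has exactly one valid labeling if it meets the counter condition, and none otherwise. With bounded degree, the alphabets and tables have polynomial size. For a disconnected graph, query each component for each residue and convolve the nonnegative answers. $\square$

### 4.3 EXACT INFERENCE

*Proof of Theorem 4(b).* Let $\pi_1,\dots,\pi_k$ be the primes dividing a numerator or denominator of a permitted nonzero entry. Let $e_h(x)$ be the exponent of $\pi_h$ in the product of the nonzero entries that $x$ selects in $Q$, minus the corresponding exponent for $P$. Let $z(x)$ be the number of zero entries that $x$ selects in $Q$. Define

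$$g=z+\sum_{h=1}^ke_h^2.$$

On the support of $P$, the value $g(x)$ is a nonnegative integer of size $O(n^2)$. It vanishes exactly when $P(x)=Q(x)$. Hence $f:=(1-Q/P)_+\le g$.

If $g(x)>0$, then either $Q(x)=0$ or Lemma 7 applies to $Q(x)/P(x)$. In both cases $|1-Q(x)/P(x)|\ge1/\mathrm{poly}(n)$. It follows that

$$\mathbf E_P\,g\le\mathrm{poly}(n)\,\mathbf E_P|1-Q/P|\le\mathrm{poly}(n)\,\Delta.$$

Each $e_h$ is a sum of functions of single tables. Expanding the squares writes $g$ as a *signed* combination of $O(N^2)$ indicators of partial assignments. Exact inference on $P$ therefore gives the exact weight of any prefix under $\omega=Pg$. Apply Lemma 11 to this $\omega$, with the function $f/g$, the dominating function $1$, and $\eta=\varepsilon/\mathrm{poly}(n)$. $\square$

The signed sum is the only place where exactness is used. By Theorem 1, exactness cannot be dispensed with unless NP = RP.

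## 5 CONCLUSION

Unless NP = RP, neither of the two tasks compared in [AIS] implies the other on a given class of Bayes nets. Approximate inference can be easy while distance is hard (Theorem 1), and distance can be easy while approximate inference is hard (Corollary 12).

Two cases are not settled here. We do not know whether exact inference suffices for different DAGs when the table entries are arbitrary rationals. We also do not know whether the Ising separation survives when inference must be easy under all soft evidence.

## REFERENCES

[AIS] *Approximate Inference Suffices for Statistical Distance Estimation.* Manuscript.

A. Baker and G. Wüstholz. Logarithmic forms and group varieties. *J. Reine Angew. Math.* 442, 1993.

A. Bhattacharyya, S. Gayen, K. S. Meel, and N. V. Vinodchandran. Efficient distance approximation for structured high-dimensional distributions via learning. arXiv:2002.05378, 2020.

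A. Bhattacharyya, S. Gayen, K. S. Meel, D. Myrisiotis, A. Pavan, and N. V. Vinodchandran. On approximating total variation distance. *IJCAI*, 2023.

A. Bhattacharyya, S. Gayen, K. S. Meel, D. Myrisiotis, A. Pavan, and N. V. Vinodchandran. Total variation distance meets probabilistic inference. *ICML*, 2024.

A. Bhattacharyya, S. Gayen, K. S. Meel, D. Myrisiotis, A. Pavan, and N. V. Vinodchandran. Computational explorations of total variation distance. *ICLR*, 2025.

A. Bhattacharyya, G. Cormode, Y. Fu, and K. S. Meel. Total variation distance estimation through domain reduction. arXiv:2609.18707, 2026.

G. F. Cooper. The computational complexity of probabilistic inference using Bayesian belief networks. *Artificial Intelligence* 42, 1990.

P. Dagum and M. Luby. Approximating probabilistic inference in Bayesian belief networks is NP-hard. *Artificial Intelligence* 60, 1993.

C. Daskalakis and Q. Pan. Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. *COLT*, 2017.

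W. Feng, H. Guo, M. Jerrum, and J. Wang. A simple polynomial-time approximation algorithm for the total variation distance between two product distributions. *TheoretiCS* 2, 2023.

W. Feng, H. Liu, and M. Yang. Approximating the total variation distance between spin systems. arXiv:2502.05437, 2025.

Y. Fu. On deterministically computing total variation distance via zonotope compression. arXiv:2609.24235, 2026.

R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.* 62, 2001.

M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.* 43, 1986.

R. Karp, M. Luby, and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms* 10, 1989.

Z. Li and M. Yang. Deterministic approximation of the total variation distance between spin systems. arXiv:2610.11812, 2026.
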